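# A 1/N Barrier: Near-Optimal Reverse KL for Fixed-Grid Diffusion Sampling in High Dimension via Stochastic Corrected Adams–Bashforth

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free samplers for flow and diffusion models are designed by raising the order of an ODE solver, yet they run with far fewer steps than the dimension $d$. We determine, up to logarithms, the best worst-case accuracy in this regime for samplers whose $N$ noise levels are fixed in advance. Error is the reverse KL divergence from the data law at a fixed final noise level $\rho_*$, and the data need only have second moment $O(d)$.

When $d/\log d\gtrsim N^2$, every such sampler has worst-case error $\Omega(d/N)$. This holds for any order, memory or corrector, even if the model error is uniformly below $e^{-cd/N^2}$. Conversely, Corrected Adams–Bashforth (CAB) with a small, randomly redrawn noise strength attains $\tilde O(d/N)$ in every dimension, with one evaluation per step. This holds for every corrector weight in $[0,1.5]$, provided the model error is sub-Gaussian of size $N^{-1/2}$ per coordinate. The noise cannot be removed: for fixed $N$ and $\rho_*\le3/4$, deterministic CAB and DDIM have worst-case error $\Omega(d)$ as $d\to\infty$, even with an exact model.

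## 1 Introduction

Fast samplers for flow and diffusion models evaluate a network on a short grid of noise levels and combine the results. DDIM uses the latest evaluation [2]. PNDM, DEIS, DPM-Solver++ and UniPC also use earlier ones [3–6]. Roy and Nair's CAB rectifies the dynamics and adds an extrapolation defect to an Adams–Bashforth step [1]. These methods are justified by their order of convergence, which describes the limit $N\to\infty$ for a fixed smooth problem. In practice $N$ is small, $d$ is very large, and no smoothness is known. The question behind this line of work is how fast the error can decrease with $N$ in that regime, and whether a better corrector can improve the rate.

Existing theory does not answer it. Small total variation error requires about $\sqrt d$ evaluations in the worst case [9–11]. The bound $\mathrm{KL}(p\|\hat p)=\tilde O(d/N)$ between the target $p$ and the output law $\hat p$ holds for fewer steps [7, 8], but then it says almost nothing about typical outputs. A sampler that returns garbage with probability $1-e^{-d/N}$ can satisfy it. The reverse divergence does constrain typical outputs, because for every set $A$ the data-processing inequality gives

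$$\mathrm{KL}(\hat p\|p)\ \ge\ \hat p(A)\log\frac1{p(A)}-\log2. \tag{1}$$

If $\mathrm{KL}(\hat p\|p)/d$ is small, most samples pass any given test that real data fail with probability $e^{-\Omega(d)}$.

**Contribution:** We show that the optimal reverse KL per coordinate on a fixed grid is $\tilde\Theta(1/N)$, for data of second moment $O(d)$, an accurate model and $d/\log d\gtrsim N^2$ (Corollary 3.3). The lower bound (Theorem 3.1) allows arbitrary nonlinear and randomized samplers, with many evaluations at each level. Thus no corrector improves the exponent. The upper bound (Theorem 3.2) is attained by a stochastic form of CAB and needs no Lipschitz assumption. Theorem 3.4 shows that deterministic CAB has no such guarantee.

## 2 Background and Related Work

Let $X\sim\mu$ on $\mathbb R^d$ with $\mathbb E|X|^2<\infty$, and let $Z$ be an independent standard Gaussian vector. The rectification of [1, Lemma 3.1] reduces affine-Gaussian flow and diffusion paths to $X+\rho Z$, where $\rho$ is the noise-to-signal ratio. Write $p_\rho$ for its density, and set

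$$\epsilon(y,\rho)=\mathbb E[Z\mid X+\rho Z=y],\qquad \Sigma(y,\rho)=\mathrm{Cov}(Z\mid X+\rho Z=y),\qquad v=\operatorname{tr}\Sigma .$$

Differentiation gives $\epsilon=-\rho\nabla\log p_\rho$ and $\rho\nabla\epsilon=I-\Sigma$. The rectified ODE is $dy/d\rho=\epsilon(y,\rho)$. A *model* is a measurable approximation $\hat\epsilon$ of $\epsilon$. The target is $p_{\rho_*}$, and throughout

$$L=\log(1+\rho_*^{-2}).$$

**Upper bounds:** Benton et al. [7] and Conforti et al. [8] prove forward KL bounds of order $d/N$. Chen et al. [10] and Wang and Zhang [11] reach small total variation with $\tilde O(\sqrt d)$ evaluations at adaptively chosen levels. Yang and Wibisono [12] bound the reverse KL under log-Sobolev and Lipschitz assumptions, and our condition on the model error follows theirs. Gao and Jiao [14] study regularity along exact trajectories. We need regularity along the numerical trajectory, whose law can be nearly singular with respect to $p_\rho$. We obtain it by a multiplier argument in the tradition of Zames–Falb [19] and Nevanlinna–Odeh [20].

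**Lower bounds:** For DDPM on Gaussian data, a KL lower bound of order $d/N^2$ is known [13]. The closest work is that of Xun and Price [9]. They hide a random codebook from all but a narrow window of noise levels, using a model that is accurate on average. The window is the transition of the random energy model [15], known in coding theory [16] and as collapse in diffusion models [17]. We use the same mechanism, with two new ingredients: we stack $N$ codebooks in the same coordinates, and we make their windows independent of the query point.

## 3 Optimal Fixed-Grid Sampling

### 3.1 A barrier for all solvers

A *grid* is a set of at most $N$ positive noise levels. A *sampler on the grid* is any randomized algorithm that accesses the data only through values $\hat\epsilon(y,\rho)$ with $\rho$ in the grid. It may choose the points $y$ adaptively, and it may visit the levels repeatedly and in any order.

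**Theorem 3.1 (Lower bound).** *Let $N\ge L$ and suppose that*

$$\kappa:=\frac{dL^2}{2048N^2}\ \ge\ \log(100d).$$

*Fix a grid and a list of at most $e^\kappa$ samplers on it, each making at most $e^\kappa$ evaluations. There are a data law with $\mathbb E|X|^2\le4d$, a model with $\sup|\hat\epsilon-\epsilon|\le e^{-\kappa}$, and a set $A$ such that every sampler in the list satisfies*

$$\hat p(A)\ge1-e^{-\kappa},\qquad p_{\rho_*}(A)\le4e^{-N\kappa},\qquad \mathrm{KL}(\hat p\|p_{\rho_*})\ge\frac{dL^2}{4096N}.$$

The proof is in Appendix A.1. The data law is a staircase of increasingly dense codebooks, each lighter than the last by a factor $e^{-\kappa}$. Each codebook becomes visible, and is then masked by the next, between two grid levels. The sampler sees only a Gaussian field while it descends all $N$ stairs. One codebook would give a bound of order $d/N^2$, and the staircase supplies the remaining factor $N$.

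### 3.2 A solver that attains the barrier

Let $q=1-h\in(0,1)$, $\rho_i=q^i\rho_0$, $\rho_N=\rho_*$ and $\nu_i=\rho_i^2-\rho_{i+1}^2$. Starting from $y_0\sim\mathcal N(0,\rho_0^2I)$, set

$$u_i=\sum_{m=0}^{\min(i,k)}b_{m,i}\,\hat\epsilon(y_{i-m},\rho_{i-m}),\qquad y_{i+1}=y_i-(1+a_i)h\rho_iu_i+\sqrt{a_i\nu_i}\,\xi_i. \tag{2}$$

Here the $\xi_i$ are independent standard Gaussian vectors and $\sum_mb_{m,i}=1$. With CAB weights, $a_i=0$ gives deterministic CAB and $a_i=\eta^2$ gives the stochastic extension in [1].

Call the weights *admissible* if there are a constant $B$ and a real polynomial $b(z)=\sum_{m\le k}b_mz^m$ with $b(1)=1$ such that

$$|b_{m,i}|\le B,\qquad |b_{m,i}-b_m|\le Bh\ \ (i\ge k),\qquad \min_{|z|=1}\operatorname{Re}b(z)>0 .$$

DDIM has $b=1$. CAB-2 with corrector weight $\gamma\ge0$ has $b(z)=1+\frac12(1-z)+\gamma(1-z)^2$. On the unit circle, with $x=\operatorname{Re}z$,

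$$\operatorname{Re}b(z)=1+\tfrac12(1-x)-2\gamma x(1-x)\ \ge\ 1-\gamma/2 .$$

CAB-3 has the same polynomial with $\gamma+5/12$ in place of $\gamma$. Both are therefore admissible for $0\le\gamma\le1.5$, which includes the whole range used in [1].

> **Algorithm 1: Stochastic CAB with redrawn noise strength**
>
> **Input:** the grid, admissible weights, and a maximal noise strength $\bar a$.
> 1. Set $K=\lceil\log_2(4N)\rceil$ and $\underline a=Kh/\bar a$. Call a value *small* if it is below $\bar a/2$.
> 2. Draw $a_0,\dots,a_{N-1}$ independently and uniformly from $[\underline a,\bar a]$. Redraw the whole list until no $K$ consecutive entries are small and the last entry is not small.
> 3. Run (2) and return $y_N$.

**Theorem 3.2 (Accuracy of stochastic CAB).** *For admissible weights there are positive constants $\bar a_0,\Delta_0,C$, depending only on $k$, $B$ and $b$, with the following property. Let $\Lambda=Nh\ge1$ and $0<\bar a\le\bar a_0$. Assume that*

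$$\mathbb E_{p_{\rho_i}}\exp\big(|\hat\epsilon-\epsilon|^2/\varepsilon^2\big)\le e^d\quad(i<N),\qquad \Delta:=\frac{K^3\Lambda^2}{\bar a^2N}+\frac{K^2\Lambda\varepsilon^2}{\bar a}\le\Delta_0 .$$

*Then, in every dimension and for every data law with finite second moment, Algorithm 1 satisfies*

$$\mathrm{KL}(\hat p\|p_{\rho_*})\le\frac{\mathbb E|X|^2}{\rho_0^2}+C\Delta d .$$

The proof is in Appendix A.2. Its main step bounds the summed squared increments of the rectified field along the numerical trajectory. The condition on the model holds, for example, when $\sup|\hat\epsilon-\epsilon|\le\varepsilon\sqrt d$.

Let $\mathcal R(N,d)$ be the infimum of the worst-case value of $\mathrm{KL}(\hat p\|p_{\rho_*})/d$, over grids and samplers making at most $N$ evaluations. The worst case is over data with $\mathbb E|X|^2\le4d$ and models with $\sup|\hat\epsilon-\epsilon|\le1/d$.

**Corollary 3.3 (Minimax rate).** *There is an absolute constant $C$ such that, for $N\ge N_0(\rho_*)$ and $d/\log(100d)\ge2048N^2/L^2$,*

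$$\frac{L^2}{4096N}\ \le\ \mathcal R(N,d)\ \le\ C\,\frac{(L+\log N)^2\log^3N}{N}.$$

*Proof.* For large $N$ the hypothesis gives $N\le d\le e^\kappa$, so Theorem 3.1 yields the lower bound. For the upper bound, use Theorem 3.2 with $\rho_0=\sqrt N$, $\bar a=\bar a_0$ and $\varepsilon^2=1/N$. For large $N$ we have $1\le\Lambda\le\log(\rho_0/\rho_*)\le(L+\log N)/2$ and $\Delta\le\Delta_0$. ∎

### 3.3 Necessity of the noise

**Theorem 3.4 (Deterministic samplers).** *Fix $N$, the grid and the weights in (2), and take $a_i=0$ and $\hat\epsilon=\epsilon$. Then*

$$\liminf_{d\to\infty}\ \sup_{\mathbb E|X|^2\le4d}\frac{\mathrm{KL}(\hat p\|p_{\rho_*})}{d}\ \ge\ \frac{L-1}2 .$$

The right side does not depend on $N$ and is positive for $\rho_*\le3/4$. The proof is in Appendix A.3. Table 1 compares these results with earlier ones.

**Table 1.** Worst-case KL per coordinate, omitting initialization and model errors.

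| Sampler | Setting | Result |
|---|---|---|
| DDPM [7] | Second moment | Forward KL $\tilde O(1/N)$ |
| DDPM [12] | Log-Sobolev, Lipschitz | Reverse KL $\tilde O(1/N)$ |
| Any fixed-grid sampler | Theorem 3.1 | Reverse KL $\Omega(1/N)$ |
| Algorithm 1 | Theorem 3.2 | Reverse KL $\tilde O(1/N)$ |
| Deterministic CAB, DDIM | Theorem 3.4, $\rho_*\le3/4$ | Reverse KL $\Omega(1)$ |

**Implementation details.** Step 2 of Algorithm 1 accepts with probability at least $1/2-N2^{-K}\ge1/4$ and uses no network evaluations. The list in Theorem 3.1 accounts for tuning. On a given grid, the barrier persists if $\gamma$, or any other parameters totalling at most $\kappa$ bits, are chosen with full knowledge of the data.

## 4 Conclusion

On a fixed grid in high dimension, with an accurate model, the optimal worst-case reverse KL per coordinate is $1/N$ up to logarithms. Higher order and tuned corrections cannot change this exponent. CAB attains it once a small noise of random strength is added. Without noise, its worst-case error per coordinate does not tend to zero.

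## References

[1] A. Roy, P. Nair. CAB: Accelerating flow and diffusion sampling via rectification and corrected Adams-Bashforth. arXiv:2605.16736, 2026.

[2] J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.

[3] L. Liu, Y. Ren, Z. Lin, Z. Zhao. Pseudo numerical methods for diffusion models on manifolds. ICLR, 2022.

[4] Q. Zhang, Y. Chen. Fast sampling of diffusion models with exponential integrator. ICLR, 2023.

[5] C. Lu et al. DPM-Solver++: Fast solver for guided sampling of diffusion probabilistic models. Machine Intelligence Research, 2025.

[6] W. Zhao et al. UniPC: A unified predictor-corrector framework for fast sampling of diffusion models. NeurIPS, 2023.

[7] J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly d-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.

[8] G. Conforti, A. Durmus, M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. SIAM J. Math. Data Sci., 2025.

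[9] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

[10] F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

[11] Wang, Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

[12] K. Y. Yang, A. Wibisono. Convergence of the inexact Langevin algorithm in KL divergence with application to score-based generative models. arXiv:2211.01512.

[13] Y. Jiao, Y. Zhou, G. Li. Optimal convergence analysis of DDPM for general distributions. Preprint, 2025.

[14] Y. Gao, Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.

[15] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. Phys. Rev. B, 1981.

[16] G. Poltyrev. On coding without restrictions for the AWGN channel. IEEE Trans. Inf. Theory, 1994.

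[17] G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. Nature Communications, 2024.

[18] D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. Comm. Math. Phys., 1987.

[19] G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control, 1968.

[20] O. Nevanlinna, F. Odeh. Multiplier techniques for linear multistep methods. Numer. Funct. Anal. Optim., 1981.

[21] D. Barber, F. Agakov. The IM algorithm: A variational approach to information maximization. NeurIPS, 2003.

## A Theoretical results

### A.1 Proof of Theorem 3.1

Let $\varphi_s$ be the density of $\mathcal N(0,sI)$. A *codebook with threshold $t$* is a homogeneous Poisson process $\Pi$ on $\mathbb R^d$ of intensity $\lambda=(2\pi et)^{-d/2}$. Put

$$F(m,s)=\lambda^{-1}\sum_{x\in\Pi}\varphi_s(x-m).$$

This variable has mean one, and its law does not depend on $m$.

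**Lemma A.1.** *Let $0<\delta\le1/2$, $\kappa=d\delta^2/512$ and $n\ge1$.*

*(a) If $\log(t/s)\ge n\delta/2$, then $\mathbb P(F>e^{-5n\kappa})\le e^{-11n\kappa}$.*

*(b) If $\log(s/t)\ge\delta/2$, then $\mathbb E|F-1|\le3e^{-8\kappa}$.*

*Proof.* For $|u|\le1/2$, a Gaussian integral gives

$$J(u):=\lambda\int(\varphi_s/\lambda)^{1+u}=\exp\Big(\tfrac d2\big[u\log\tfrac ts+u-\log(1+u)\big]\Big)\le\exp\Big(\tfrac d2\big[u\log\tfrac ts+u^2\big]\Big).$$

In case (a), subadditivity gives $\mathbb EF^{1-\delta/4}\le J(-\delta/4)\le e^{-16n\kappa}$, and Markov's inequality finishes the proof.

In case (b), $J(\delta/4)\le e^{-16\kappa}$. The sum of those terms $\varphi_s(x-m)/\lambda$ that are at most one has variance at most $J(\delta/4)$. The sum of the other terms has mean at most $J(\delta/4)$. Hence $\mathbb E|F-1|\le e^{-8\kappa}+2e^{-16\kappa}$. ∎

**Step 1: the staircase.** Take independent codebooks $\Pi_j$ with thresholds $t_0>\dots>t_{N-1}$, intensities $\lambda_j$ and sums $F_j$. Put $F_N=1$, $w_j=e^{-j\kappa}$ and $\bar w_i=\sum_{j=i}^Nw_j$. Define

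$$G(m,s)=\sum_{j=0}^Nw_jF_j(m,s),\qquad \mu(dx)=\frac{\varphi_1(x)}{G(0,1)}\Big(w_N\,dx+\sum_{j<N}\frac{w_j}{\lambda_j}\Pi_j(dx)\Big). \tag{3}$$

Almost surely $\mu$ is a probability measure. To a pair $(y,\rho)$ associate $m=y/(1+\rho^2)$ and $s=\rho^2/(1+\rho^2)$. Since $\varphi_1(x)\varphi_{\rho^2}(y-x)=\varphi_{1+\rho^2}(y)\varphi_s(x-m)$,

$$p_\rho(y)=\varphi_{1+\rho^2}(y)\frac{G(m,s)}{G(0,1)},\qquad \epsilon=\epsilon^0-\frac\rho{1+\rho^2}\nabla_m\log G. \tag{4}$$

Here $\epsilon^0(y,\rho)=\rho y/(1+\rho^2)$ is the field of standard Gaussian data.

Let $\delta=L/(2N)$, so that the two definitions of $\kappa$ agree. Cut $[-L,0]$ into $2N$ cells of length $\delta$. At least $N$ of them have no grid value of $\log s$ in their interior. Place the numbers $\log t_j$ at the midpoints of $N$ such cells.

**Step 2: a fixed query sees the Gaussian field.** Let $s$ correspond to a grid level or to $\rho_*$, or let $s=1$. Suppose exactly $i$ thresholds exceed $s$. Then $\log(t_j/s)\ge(i-j)\delta/2$ for $j<i$, and $\log(s/t_j)\ge\delta/2$ for $i\le j<N$.

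Fix $m$. By Lemma A.1(a), $\sum_{j<i}w_jF_j\le2e^{-4\kappa}w_i$ except with probability $2e^{-11\kappa}$. By part (b), $\sum_{j\ge i}w_j|F_j-1|\le e^{-4\kappa}\bar w_i$ except with probability $3e^{-4\kappa}$. With $\eta=4e^{-4\kappa}$, it follows that

$$\big|\log\big(G(m,s)/\bar w_i\big)\big|\le\eta\quad\text{except with probability at most }\eta. \tag{5}$$

The function $z\mapsto\log G(m+z,s)+|z|^2/(2s)$ is the logarithm of a Laplace transform, so it is convex. Suppose the bound in (5) holds at $m$ and at its $2d$ coordinate shifts by $\pm r$, where $r=2\sqrt{s\eta}$. Convexity then bounds each partial derivative of $\log G$ at $m$, in absolute value, by $2\eta/r+r/(2s)=2\sqrt{\eta/s}$. Since $\rho/(1+\rho^2)\le\sqrt s$, (4) gives

$$|\epsilon(y,\rho)-\epsilon^0(y,\rho)|\le4\sqrt d\,e^{-2\kappa}\le e^{-\kappa}. \tag{6}$$

**Step 3: adaptive queries.** Let $\hat\epsilon(y,\rho)$ be the point nearest to $\epsilon^0(y,\rho)$ in the closed ball of radius $e^{-\kappa}$ about $\epsilon(y,\rho)$. This model has the required accuracy, and it equals $\epsilon^0$ wherever (6) holds.

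Run each sampler with the field $\epsilon^0$. Its queries and output are then independent of the codebooks. Call the run *good* if the bound in (5) holds at the $2d+1$ points attached to each query, and at the point attached to the output at level $\rho_*$. By induction over the queries, a good run coincides with the run that uses $\hat\epsilon$ and the same internal randomness. All $N$ thresholds exceed $e^{-L}$, the value of $s$ at $\rho_*$, so its output lies in

$$A=\big\{y:\ G\big(y/(1+\rho_*^2),e^{-L}\big)\le2w_N\big\}.$$

Each run involves at most $4de^\kappa$ points. Summed over the list, the probabilities of a run that is not good total at most $16de^{-2\kappa}$.

**Step 4: fixing the codebooks.** Consider three events for the codebooks.

- The conditional failure probabilities of the samplers total at most $64de^{-2\kappa}\le e^{-\kappa}$. By Markov's inequality this has probability at least $3/4$.
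- $G(0,1)\int|x|^2d\mu\le2\bar w_0d$. The left side has mean $\bar w_0d$, so this has probability at least $1/2$.
- $G(0,1)\ge\bar w_0/2\ge1/2$. By (5) this has probability at least $1-\eta$.

Fix a realization in all three events. Then $\mathbb E|X|^2\le4d$ and $\hat p(A)\ge1-e^{-\kappa}$, and (4) gives $p_{\rho_*}(A)\le4e^{-N\kappa}$. Since $\kappa\ge\log100$, inequality (1) yields

$$\mathrm{KL}(\hat p\|p_{\rho_*})\ge0.99(N\kappa-\log4)-\log2\ge N\kappa/2.\qquad∎$$

### A.2 Proof of Theorem 3.2

The notation of this subsection is independent of Appendix A.1. Constants $C$ and $O(\cdot)$ depend only on $k$, $B$ and $b$, and $H$ denotes differential entropy.

The posterior reweights $\mu$ by a decreasing function of $|y-x|$, so $v+|\epsilon|^2\le\mathbb E_\mu|y-X|^2/\rho^2$. Thus $\log p_\rho$ and its first two derivatives grow at most quadratically. This justifies the differentiations and integrations by parts below.

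**Lemma A.2.** *Let $\xi$ be standard Gaussian.*

*(a) Let $\lambda=\rho^2/\rho'^2\in[1/2,2]$ and $z=(y'-y)/\rho$. With $\epsilon$ and $v$ evaluated at $(y,\rho)$,*

$$\log\frac{p_{\rho'}(y')}{p_\rho(y)}\ge\frac{\lambda-1}2(d-v-|\epsilon|^2)-\epsilon\cdot z-(\lambda-1)^2(d+|\epsilon|^2)-2|z|^2 .$$

*(b) If $0<\sigma<\rho^2$ and $\rho'^2=\rho^2-\sigma$, then for all vectors $y$ and $w$,*

$$\log p_\rho(y)\ge\mathbb E\log p_{\rho'}(y+w+\sqrt\sigma\xi)-|w|^2/(2\sigma).$$

*(c) Let $(y,w)$ be square integrable and independent of $\xi$, with $H(y)$ finite, and let $y'=y+w+\sqrt\sigma\xi$. If $f$ is a scalar multiple of $\epsilon(\cdot,\rho)$, then*

$$H(y)-H(y')\le-\mathbb E\operatorname{div}f(y')+\mathbb E|w-f(y')|^2/(2\sigma).$$

*Proof.* (a) By Jensen's inequality under the posterior at $(y,\rho)$, the left side is at least

$$\tfrac d2\log\lambda-\tfrac{\lambda-1}2(v+|\epsilon|^2)-\lambda\,\epsilon\cdot z-\tfrac\lambda2|z|^2 .$$

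Now use $\log\lambda\ge(\lambda-1)-(\lambda-1)^2$ and Young's inequality.

(b) Write $p_\rho(y)=\mathbb Ep_{\rho'}(y+\sqrt\sigma\xi)$, shift the Gaussian by $w$, and apply Jensen's inequality.

(c) This is a variational entropy bound as in [21]. We have $H(y)-H(y')=H(y|y')-H(y'|y)$, with

$$H(y'|y)\ge\tfrac d2\log(2\pi e\sigma),\qquad H(y|y')\le\tfrac d2\log(2\pi\sigma)+\frac{\mathbb E|y'-y-f(y')|^2}{2\sigma}.$$

By Gaussian integration by parts, the last numerator equals $\mathbb E|w-f(y')|^2+\sigma d-2\sigma\,\mathbb E\operatorname{div}f(y')$. ∎

**Lemma A.3.** *There is an integer $n$, depending only on $b$, with the following property. Let $(x_j)_{j\in\mathbb Z}$ be a sequence in a real Hilbert space with finitely many nonzero increments, and let $\bar x_j=\sum_mb_mx_{j-m}$. Then*

$$\sum_j\sum_{r=1}^n\big(\|x_{j+r}-\bar x_j\|^2-\|x_j-\bar x_j\|^2\big)\ge\tfrac12\sum_j\|x_{j+1}-x_j\|^2 .$$

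*Proof.* Since $b(1)=1$, the left side is a quadratic form in the increments. By Parseval's identity, its symbol at $z=e^{\mathrm i\omega}$, $0<|\omega|\le\pi$, is

$$\frac{2\,(P_1\operatorname{Re}b+P_2\operatorname{Im}b)}{|1-z|^2},\qquad P_1=\sum_{r=1}^n(1-\cos r\omega),\quad P_2=\sum_{r=1}^n\sin r\omega .$$

Let $\chi=\min(n^2\omega^2,1)$. We claim that $P_1\ge n\chi/15$. For $n|\omega|\le\pi$ this follows from $1-\cos x\ge2x^2/\pi^2$. Otherwise it follows from $\sum_r\cos r\omega\le\pi/(2|\omega|)\le n/2$.

Also $|P_2|\le\min(n^2|\omega|,\pi/|\omega|)$ and $|\operatorname{Im}b|\le|\omega|\sum_mm|b_m|$. Hence $|P_2\operatorname{Im}b|\le\pi\chi\sum_mm|b_m|$. Because $\min\operatorname{Re}b>0$, the numerator of the symbol is at least $2\chi$ for large $n$. The denominator is at most $4\chi$. ∎

**Step 1: notation and moments.** We choose $\bar a_0$ and $\Delta_0$ small. Put $\theta=\bar a/(2K+2)$. The hypotheses give $K^3h\le\Delta_0\bar a^2$, so $nh$ is small and

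$$h\le\underline a\le\theta,\qquad (q^{-2}-1)\bar a\le\theta,\qquad N\underline a\ge1,\qquad\varepsilon\le1 .$$

Let $\mathbf E$ average over the independent uniform $a_j$, *before* the rejection in Algorithm 1. All other expectations, laws and entropies are conditional on this schedule. We write $\|x\|^2=\mathbb E|x|^2$ and $\langle x,x'\rangle=\mathbb E\,x\cdot x'$.

Let $k_i$ be the length of the run of small values ending at $a_{i-1}$, with $k_0=0$. Let $\tau$ be the first $i$ with $k_i=K$, or $N$ if there is none. The event $\{j<\tau\}$ depends only on $a_0,\dots,a_{j-1}$. Define

$$\epsilon_i=\epsilon(y_i,\rho_i),\qquad Q_i=\mathbb Ev(y_i,\rho_i)+\tfrac12\|\epsilon_i\|^2,\qquad D_{ij}=\|\epsilon_i-u_j\|^2,$$

$$\ell_i=\mathbb E\log p_{\rho_i}(y_i),\qquad\mathcal K_i=-H(y_i)-\ell_i,\qquad M=d+\max_{i\le\tau}\mathcal K_i .$$

Thus $\mathcal K_i$ is the reverse KL divergence at step $i$.

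The Donsker–Varadhan inequality states that $\mathbb Ef(y_i)\le\mathcal K_i+\log\mathbb E_{p_{\rho_i}}e^f$. Jensen's inequality gives $\mathbb E_{p_\rho}e^{(v+|\epsilon|^2)/4}\le\mathbb Ee^{|Z|^2/4}=2^{d/2}$. Hence, for $i\le\tau$ and $j<\tau$,

$$Q_i\le CM,\qquad\|\hat\epsilon(y_j,\rho_j)-\epsilon_j\|^2\le\varepsilon^2M,\qquad\|u_j\|^2\le CM .$$

Also $H(y_{j+1})\ge\frac d2\log(2\pi e\underline a\nu_j)$. Applied step by step, the same estimates show that all second moments and divergences below are finite, uniformly over schedules.

For $s\in[\underline a,\bar a]$, an argument $(s)$ on a quantity with index $j+1$ means that $a_j$ is replaced by $s$. Put

$$\Gamma_j(s)=|Q_{j+1}(s)-Q_j|+\|\epsilon_{j+1}(s)-u_j\|^2,$$

and let $\bar\Gamma_j$ be its average over $[\underline a,\bar a]$. Finally, set

$$W=\sum_{j<\tau}\|\epsilon_{j+1}-\epsilon_j\|^2,\quad T=\sum_{j<\tau}|Q_{j+1}-Q_j|,\quad S=\sum_{j<\tau}\bar\Gamma_j,\quad R=N(\underline a+\varepsilon^2)M\ge M .$$

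Let $e_j=u_j-\sum_mb_m\epsilon_{j-m}$, where $\epsilon_j=\epsilon_0$ for $j<0$. Admissibility and $b(1)=1$ give

$$\sum_{j<\tau}\|e_j\|^2\le CR,\qquad\sum_{j<\tau}(D_{jj}+D_{j+1,j})\le C(W+R). \tag{7}$$

The value $a_j$ is independent of the function $\Gamma_j$ and of the event $\{j<\tau\}$. Therefore

$$\mathbf ES=\mathbf E\sum_{j<\tau}\Gamma_j(a_j)\le\mathbf E\,[T+C(W+R)]. \tag{8}$$

This identity is the reason for redrawing the noise strength.

**Step 2: two bounds on the loss of likelihood.** For $j<\tau$ define

$$\Psi_j(s)=\frac{\ell_j-\ell_{j+1}(s)}h+\frac{1+s}2\|u_j\|^2+(1-s)d .$$

Apply Lemma A.2(a) at $(y_j,\rho_j)$, with $\lambda=q^{-2}$ and $z=-(1+\underline a)hu_j+\sqrt{\underline a(2h-h^2)}\,\xi_j$. This gives $\Psi_j(\underline a)\le Q_j+\frac12D_{jj}+C\underline aM$.

Differentiating in $s$, and using $\rho^2\operatorname{div}\nabla\log p_\rho=v-d$, gives

$$\ell_{j+1}'(s)=\frac hq\langle\epsilon_{j+1}(s),u_j\rangle+\frac{2h-h^2}{2q^2}\big(\mathbb Ev(y_{j+1}(s),\rho_{j+1})-d\big).$$

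By polarization of the inner product,

$$h^{-1}\ell_{j+1}'(s)=Q_j-d+\tfrac12\|u_j\|^2+O(\Gamma_j(s)+hM). \tag{9}$$

So $\Psi_j'(s)=-Q_j+O(\Gamma_j(s)+hM)$, and integration from $\underline a$ gives

$$\Psi_j(s)\le(1-s)Q_j+\tfrac12D_{jj}+C\bar a\bar\Gamma_j+C\underline aM. \tag{10}$$

For a lower bound, take $0\le l<i\le\tau$ with $i-l\le n$. In the rest of this step, sums run over $l\le j<i$. Put $\sigma=\sum a_j\nu_j$, $\rho'^2=\rho_l^2-\sigma$ and

$$y'=y_l-\sigma\epsilon_l/\rho_l+\sum\sqrt{a_j\nu_j}\,\xi_j .$$

Lemma A.2(b), conditionally on $y_l$, gives

$$\ell_l\ge\mathbb E\log p_{\rho'}(y')-h\sum a_j\|\epsilon_l\|^2-Ch^2M .$$

Next apply Lemma A.2(a) from $(y_i,\rho_i)$ to $(y',\rho')$. The injected noise cancels in $y'-y_i$, so

$$\lambda=1-2h\sum(1-a_j)+O(h^2),\qquad\Big\|z-h\sum\big[(1+a_j)u_j-2a_j\epsilon_l\big]\Big\|\le Ch^2\sqrt M .$$

Adding the two inequalities and completing squares yields

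$$\sum\Psi_j(a_j)\ge\sum\Big[(1-a_j)Q_i+\frac{1+a_j}2D_{ij}-a_j\|\epsilon_i-\epsilon_l\|^2\Big]-ChM .$$

Together with (10), this proves

$$\sum\Big[(1-a_j)(Q_i-Q_j)+\tfrac12(D_{ij}-D_{jj})\Big]\le C\bar a\Big(\|\epsilon_i-\epsilon_l\|^2+\sum\bar\Gamma_j\Big)+C\underline aM. \tag{11}$$

**Step 3: variation of the field.** With $i-l=1$, inequality (11) bounds the positive part of $Q_{j+1}-Q_j$. Since $Q_\tau\ge0$, we have $T\le Q_0+2\sum_{j<\tau}(Q_{j+1}-Q_j)_+$. Using (7),

$$T\le C(W+R+\bar aS). \tag{12}$$

Now take $l=i-n$ and sum (11) over $n\le i\le\tau$. The terms $Q_i-Q_j$ telescope to $O(M)$, and the terms $a_j(Q_i-Q_j)$ total $O(\bar aT)$.

For the remaining terms, apply Lemma A.3 to $\epsilon_0,\dots,\epsilon_\tau$, extended constantly in both directions. The nonzero terms of that lemma that are missing from our sum number $O(1)$, and each is $O(M)$. Replacing $\sum_mb_m\epsilon_{j-m}$ by $u_j$ adds the terms $-2\langle\epsilon_i-\epsilon_j,e_j\rangle$. By (7) and Young's inequality, their absolute values total at most $W/4+CR$. So the terms $D_{ij}-D_{jj}$ total at least $W/4-CR$, and

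$$W\le C\bar a(W+T+S)+CR. \tag{13}$$

For small $\bar a_0$, (8) and (12) give $\mathbf E(T+S)\le C\,\mathbf E(W+R)$. Substituting this into (13) gives

$$\mathbf E(W+T+S)\le C\,\mathbf ER. \tag{14}$$

**Step 4: one step of the divergence.** Lemma A.2(c) is weak when a step injects very little noise. We therefore compare auxiliary states that have received some noise in advance.

Fix $j<\tau$, $s'\in[a_{j-1},\bar a]$ and $s\in[\underline a,\bar a]$. Put $c=(s'-a_{j-1})/q^2$, and suppose that $g:=s-c\ge\theta/2$. We claim that

$$\mathcal K_{j+1}(s)-\mathcal K_j(s')\le\frac{Ch}\theta E_j(s), \tag{15}$$

where

$$E_j(s)=\Gamma_j(s)+\Gamma_{j-1}(a_{j-1})+\bar\Gamma_j+\bar\Gamma_{j-1}+D_{jj}+\underline aM .$$

For $j=0$, take $c=0$, read $\mathcal K_0(s')$ as $\mathcal K_0$, and omit terms of index $-1$.

With fresh standard Gaussians $\xi'$ and $\xi''$, set

$$\tilde y=y_j-qc\,h\rho_ju_{j-1}+\sqrt{c\nu_j}\,\xi',\qquad w=-h\rho_j\big[(1+s)u_j-qc\,u_{j-1}\big],\qquad y'=\tilde y+w+\sqrt{g\nu_j}\,\xi'' .$$

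Then $\tilde y$ has the law of $y_j(s')$, and $(y',u_j)$ has the law of $(y_{j+1}(s),u_j)$.

Apply Lemma A.2(c) with $\sigma=g\nu_j$ and $f=-(1-g)h\rho_j\,\epsilon(\cdot,\rho_{j+1})$. Write $\epsilon'$ and $v'$ for the values at $(y',\rho_{j+1})$, and put

$$x=(1+s)(u_j-\epsilon')-c(qu_{j-1}-\epsilon').$$

Then $w-f(y')=-h\rho_j(2g\epsilon'+x)$, and the lemma gives

$$\frac{H(\tilde y)-H(y')}h\le-\frac{1-g}q(\mathbb Ev'-d)+\frac2{2-h}\Big(g\|\epsilon'\|^2+\langle\epsilon',x\rangle+\frac{\|x\|^2}{4g}\Big).$$

Since $\|u_j-u_{j-1}\|^2\le2D_{jj}+2D_{j,j-1}$, both differences in $x$ have squared norm $O(E_j(s))$. By polarization,

$$\langle\epsilon',x\rangle=\tfrac{1+s}2\|u_j\|^2-\tfrac c2\|u_{j-1}\|^2-\tfrac{1+g}2\|\epsilon'\|^2+O(E_j(s)).$$

Using $|Q_{j+1}(s)-Q_j|\le E_j(s)$, we obtain the first inequality below. The second is (10). The third follows by integrating (9), at index $j-1$, from $a_{j-1}$ to $s'$.

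$$\begin{aligned}
h^{-1}\big(H(\tilde y)-H(y')\big)&\le-(1-g)(Q_j-d)+\tfrac{1+s}2\|u_j\|^2-\tfrac c2\|u_{j-1}\|^2+CE_j(s)/\theta,\\
h^{-1}\big(\ell_j-\ell_{j+1}(s)\big)&\le(1-s)(Q_j-d)-\tfrac{1+s}2\|u_j\|^2+CE_j(s),\\
h^{-1}\big(\ell_j(s')-\ell_j\big)&\le c\,(Q_j-d)+\tfrac c2\|u_{j-1}\|^2+CE_j(s).
\end{aligned}$$

Because $g=s-c$, all main terms cancel in the sum. This proves (15).

**Step 5: summation.** Let $U$ be uniform on $[0,1]$, and for $j<\tau$ set

$$s_j=\max\big(a_j,\ (k_j+1+U)\theta\big).$$

The second argument lies in $[\underline a,\bar a/2]$, so $s_j=a_j$ whenever $a_j$ is not small.

We check that (15) applies with $s=s_j$ and $s'=s_{j-1}$. If $k_j=0$, then $c=0$ and $g\ge\theta$. Otherwise $c\le q^{-2}(k_j+U)\theta\le(k_j+U)\theta+\theta/2$, so $g\ge\theta/2$.

The average of $\Gamma_j(s_j)$ over $U$ is at most $\Gamma_j(a_j)+(\bar a/\theta)\bar\Gamma_j$. Sum (15), average over $U$, and use (7). For every $i\le\tau$ with $k_i=0$, this gives

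$$\mathcal K_i\le\mathcal K_0+Y,\qquad Y=\frac{ChK^2}{\bar a}(W+T+S+R). \tag{16}$$

By (14) and the definition of $R$, we have $\mathbf EY\le C\Delta\,\mathbf EM$.

It remains to bound $M$. For any $j<\tau$, Lemma A.2(a) and Lemma A.2(c) with $f=0$ give

$$\mathcal K_{j+1}-\mathcal K_j\le ChM/\underline a=C\bar aM/K .$$

Every index $i\le\tau$ lies at most $K$ steps after an index covered by (16). Hence $M\le d+\mathcal K_0+Y+C\bar aM$. For small $\bar a_0$ and $\Delta_0$, it follows that $\mathbf EM\le2(d+\mathcal K_0)$.

Algorithm 1 accepts the schedule with probability at least $1/4$, and then $\tau=N$ and $k_N=0$. By convexity of the divergence,

$$\mathrm{KL}(\hat p\|p_{\rho_*})\le\mathcal K_0+4\,\mathbf EY\le2\mathcal K_0+C\Delta d .$$

Convexity also gives $\mathcal K_0\le\mathbb E|X|^2/(2\rho_0^2)$. ∎

### A.3 Proof of Theorem 3.4

We return to the notation of Appendix A.1, but place each threshold just above a grid level. The posterior mean then stays close to the Gaussian one, while the posterior covariance has nearly low rank. The sampler follows the Gaussian trajectory but contracts volume as if the data were a point.

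We may assume $L>1$. Let $s_i=\rho_i^2/(1+\rho_i^2)$ and $s_{-1}=1$, and put

$$\delta=\tfrac12\min\Big(1,\min_{0\le i\le N}\log\frac{s_{i-1}}{s_i}\Big),\qquad\kappa=\frac{d\delta^2}{512},\qquad\zeta=\frac{s_N\delta^2}{2048}.$$

Use the law (3) with $t_j=\alpha s_j$, where $\alpha\in(1,e^\delta)$ is chosen below. All limits are as $d\to\infty$, and constants may depend on everything except $d$.

We compare three runs from the same seed. The run $y_i$ uses $\epsilon$, and the run $y_i^0$ uses $\epsilon^0$. The run $\bar y_i$ uses, at step $i$, the field (4) with $G$ replaced by $F_i$. Let $m_i$, $m_i^0$ and $\bar m_i$ be these points divided by $1+\rho_i^2$.

**Step 1: the other codebooks are negligible.** For $|m-m_i^0|\le\zeta\sqrt d$, Young's inequality gives

$$\varphi_{s_i}(x-m)\le e^{\zeta d/s_i}\varphi_{(1+\zeta)s_i}(x-m_i^0)\le e^{\kappa/4}\varphi_{(1+\zeta)s_i}(x-m_i^0).$$

The point $m_i^0$ is independent of the codebooks. At $(m_i^0,(1+\zeta)s_i)$, with probability tending to one, Lemma A.1(a) gives $F_j\le e^{-5(i-j)\kappa}$ for $j<i$, and Markov's inequality gives $F_j\le d$ for $j>i$. On this event, for large $d$ and all $i\le N$,

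$$\sum_{j\ne i}w_jF_j(m,s_i)\le w_ie^{-\kappa/2}\qquad\text{whenever }|m-m_i^0|\le\zeta\sqrt d. \tag{17}$$

**Step 2: the posterior of one codebook.** For $i<N$, the point $\bar m_i$ is independent of $\Pi_i$. List the points of $\Pi_i$ as $\bar m_i+R_n\theta_n$ with $R_1<R_2<\cdots$. The $\theta_n$ are independent uniform unit vectors, independent of the radii. The formula for the volume of a ball gives $R_n^2=(1+o(1))\,t_id\,V_n^{2/d}$, uniformly in $n$. Here the $V_n$ are the arrival times of a unit-rate Poisson process, which we take to be the same for all $d$.

The posterior weights $\omega_n\propto e^{-R_n^2/(2s_i)}$ satisfy $\omega_n/\omega_1\to(V_n/V_1)^{-\alpha}$, as in [18]. By $e^x-1\ge x$, they also satisfy $\omega_n/\omega_1\le(V_n/V_1)^{-\alpha+o(1)}$ uniformly in $n$. Since $V_n/n\to1$, almost surely

$$\omega_1\to\frac{V_1^{-\alpha}}{\sum_nV_n^{-\alpha}},\qquad\sum_n\omega_nR_n^2=(t_i+o(1))d,\qquad\sum_{n>\sqrt d}\omega_nR_n^2=o(d^{1-\beta}), \tag{18}$$

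where $\beta=(\alpha-1)/4$. Likewise $\sum_n\omega_ne^{R_n/(s_id)}\to1$, because $e^{R_n/(s_id)}\le(1+o(1))(\omega_1/\omega_n)^{o(1)}$.

The posterior mean is $\bar m_i+\sum_n\omega_nR_n\theta_n$. Given the radii, this displacement has mean square at most $\omega_1\sum_n\omega_nR_n^2$. As $\alpha\downarrow1$, the limit of $\omega_1$ tends to zero, since $\sum_n1/V_n=\infty$. Each $\bar m_i-m_i^0$ is a linear combination of these displacements, with coefficients independent of $\alpha$ and $d$. Moreover, the nearest point alone gives

$$F_i(\bar m_i,s_i)\ge\exp\big(\tfrac d2(1+\log\alpha-\alpha)+o(d)\big).$$

Given a small $\iota>0$, we can therefore fix $\alpha$ so that, for large $d$, with probability at least $1-\iota$,

$$|\bar m_i-m_i^0|\le\zeta\sqrt d/2\quad(i\le N),\qquad F_i(\bar m_i,s_i)\ge e^{-\kappa/4}\quad(i<N). \tag{19}$$

**Step 3: passing to the exact field.** The functions $F_j(\cdot,s_i)$ are entire, and

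$$|F_j(m+z,s_i)|\le e^{|z|^2/(2s_i)}F_j(m+\operatorname{Re}z,s_i)$$

for real $m$ and complex $z$. On the complex ball $|z|\le1/d$, Step 2 gives

$$\frac{F_i(\bar m_i+z,s_i)}{F_i(\bar m_i,s_i)}=e^{-z\cdot z/(2s_i)}\sum_n\omega_ne^{R_n\theta_n\cdot z/s_i}=1+o(1).$$

By (17) and (19), $\log G=\log(w_iF_i)+O(e^{-\kappa/4})$ on this ball.

Now let $|m-\bar m_i|\le1/(2d)$. By Cauchy's estimates, the gradient and Hessian of $\log G$ at $m$ differ from those of $\log F_i$ at $\bar m_i$ by at most $Cd^3(e^{-\kappa/4}+|m-\bar m_i|)$. Induction over the $N$ steps shows that the runs $y_i$ and $\bar y_i$, and their posterior covariances, differ by at most $d^Ce^{-\kappa/4}$.

**Step 4: volume.** The posterior covariance of $X$ in Step 2 is at most $\sum_n\omega_nR_n^2\theta_n\theta_n^\top$. By (18), it has norm $O(d)$, and at most $\sqrt d+d^{1-\beta/2}$ of its eigenvalues exceed $d^{-\beta/2}$. So $\Sigma(y_i,\rho_i)$ has norm $O(d)$ and is the sum of a matrix of rank $o(d/\log d)$ and a matrix of norm $o(1)$.

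Since $\rho\nabla\epsilon=I-\Sigma$, the Jacobian of $y_0\mapsto y_N$ is a fixed noncommutative polynomial in these $N$ matrices. Its constant term is $(\rho_*/\rho_0)I$, because the weights sum to one. Hence all but $o(d/\log d)$ of its singular values are at most $\rho_*/\rho_0+o(1)$, and the others are at most $d^C$. Its determinant is at most $(\rho_*/\rho_0)^de^{o(d)}$ in absolute value.

Since $\log(1/t_0)\ge\delta$, Lemma A.1(b) applies at $s=1$. As in Step 4 of Appendix A.1, we can thus fix codebooks with $G(0,1)\ge1/2$ and $\mathbb E|X|^2\le4d$, for which the estimates above hold on a set of seeds of probability at least $1-4\iota-o(1)$. Intersect this set with the ball $|y_0|\le\rho_0(\sqrt d+d^{1/4})$, which has probability $1-o(1)$ and volume $(2\pi e\rho_0^2)^{d/2}e^{o(d)}$.

Let $A$ be the image of the intersection under the sampler. By the area formula, $A$ has volume at most $(2\pi e\rho_*^2)^{d/2}e^{o(d)}$. On $A$, (17) with $i=N$ gives $G\le2$, so (4) gives $p_{\rho_*}\le4(2\pi(1+\rho_*^2))^{-d/2}$. Therefore

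$$p_{\rho_*}(A)\le e^{-d(L-1)/2+o(d)},\qquad\hat p(A)\ge1-4\iota-o(1).$$

Apply (1), let $d\to\infty$, and then let $\iota\to0$. ∎

### A.4 Limitations

Theorem 3.1 requires the set of noise levels to be fixed before the data law. It does not cover random, adaptive or data-tuned grids, and the optimal rate for those is left open. Its model is uniformly within $e^{-\kappa}$ of the true field, but it is not exact.

Theorem 3.2 needs a small noise strength that is redrawn at each step. We have not proved it for a constant $\eta$. Its condition on the model is stronger than a mean-square error bound.

The constants are not optimized, so the results identify rates and give no numerical guarantee at 6–20 evaluations. A divergence of order $d/N$ also does not control the weights of well-separated modes. Finally, the failure in Theorem 3.4 is a loss of entropy at fine scales, so it does not conflict with the good FID of deterministic CAB reported in [1].
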